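\documentclass[leqno,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Which State and Time-Dependent Uncertainties Can Cycle-Wise Model-Free Adaptation Compensate under ISS Alone?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider modular indirect adaptive control. A feedback makes the tracking error input-to-state stable (ISS) with respect to an estimation error, and a model-free estimator revises the estimate once per cycle from a noise-free tracking cost. We ask for which classes of bounded Lipschitz, state and time-dependent uncertainties one estimator can serve all loops with given ISS gains. For classes containing the constants, we prove that asymptotic tracking is achievable if and only if the class is covered by countably many sets that are compact for uniform convergence on bounded time intervals and separable in the uniform norm. Neither randomization nor access to the whole past tracking error changes this criterion. We also determine the optimal worst-case ultimate bound of deterministic estimators. Uncertainties of finite variation or of known period satisfy the criterion. Sinusoids of unknown frequency do not, however slow they are, and neither do parameters that are only known to converge. For drifting parameters in a known box and known gains, we give an explicit extremum seeking law with a single state.
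\end{abstract}

\section{Introduction}

In the modular approach to adaptive control \cite{KKK}, the feedback and the estimator are designed separately. The feedback makes the tracking error input-to-state stable (ISS) with respect to the estimation error, so that bounded estimates cannot destabilize the plant. Benosman and Xia \cite{BX} proposed to use extremum seeking (ES) \cite{AK} as the estimator. This makes the separation complete, since the estimator sees only a scalar tracking cost and uses nothing about the structure of the loop. Their analysis treats the cost as a function of the current estimate. For state-dependent uncertainties it gives a local result with a residual error. For time-dependent uncertainties, a practical stability property is stated without proof. It is then natural to ask what such an estimator can achieve when ISS is all that is known about the loop.

Several lines of work give sufficient conditions for related problems. Universal controllers search a dense set of constant parameters \cite{Mar,Pom,Ilc}, and error-driven searches are used for nonlinearly parameterized systems in \cite{Tyu08,Tyu13}. Unfalsified and supervisory schemes discard candidates that contradict the data \cite{ST,AM,Ho,Li}. Time-varying parameters have been treated by using the structure of the plant, e.g.\ \cite{VL,CA}. High-frequency dither gives practical model-free tracking for classes of control-affine plants, provided that the controller reacts to the cost instantaneously \cite{SK,WTP}. We know of no result that says which uncertainties a model-free estimator can compensate and which it cannot.

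We answer this question for bounded Lipschitz uncertainties and for estimators that revise their estimate once per cycle, as in the implementation of \cite{BX}. The cycle may be arbitrarily short, and measurements are noise-free. The estimator knows a class $\cC$ containing the uncertainty, and it must work in every loop with the given ISS gains. No convexity, excitation, identifiability or small initial error is assumed. The results are the following.
\begin{itemize}
\item If $\cC$ contains the constants, asymptotic tracking is achievable exactly when $\cC$ is \emph{thin}, in the sense of Definition \ref{def:thin} (Theorem \ref{thm:main}). For a thin class, one cost value per cycle suffices. For any other class, even randomized estimators that see the whole past tracking error fail.
\item For deterministic estimators, the optimal worst-case ultimate bound is the ISS gain evaluated at a covering radius of $\cC$ (Theorem \ref{thm:bound}). This holds whenever the given transient bound decays no faster than some exponential.
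\item For finitely many parameters in a known box and known gains, a multi-parametric ES (MES) law with one state bounds a cumulative tracking cost in terms of the variation of the parameters (Theorem \ref{thm:mes}).
\end{itemize}

Some of the tools come from other fields. Our estimator is a multiresolution form of identification by enumeration \cite{Gold} and of falsification \cite{ST}. The necessity proof adapts the locking sequences of Blum and Blum \cite{BB}, and is in the spirit of game characterizations of $\sigma$-compactness \cite{Kec}. The closest result in form is that of Lu \cite{Lu}, who characterizes binary prediction with a hypothesis-dependent mistake bound by countable unions of online learnable classes. There the true label is revealed at each step. Here the loop may hide an estimation error for any length of time, and errors of all sizes must be removed simultaneously. Compact sets that are separable in a finer metric are studied in \cite{Nam}, and their relation to non-sensitive dynamics in \cite{GM}.

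Section \ref{sec:pre} fixes the notation, and Section \ref{sec:prob} presents the ISS controller and the problem. The characterization and the optimal bound are proved in Section \ref{sec:main}, and the MES law is analyzed in Section \ref{sec:mes}. Section \ref{sec:ex} treats a robot manipulator, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{Kha}, and $r_+=\max\{r,0\}$. On $\R^n$, $\|\cdot\|$ is the Euclidean norm. Let $X$ be a compact metric space, and let $E=C(X,\R^p)$ carry the supremum norm, also written $\|\cdot\|$. The variable $x\in X$ carries the state dependence of the uncertainty. When $X$ is a point, $E=\R^p$ is an ordinary parameter space.

A \emph{signal} is a piecewise continuous, right-continuous map $g:[0,\infty)\to E$. We write $g(t,x)=g(t)(x)$, $\|g\|_I=\sup_{t\in I}\|g(t)\|$ and $\|g\|_\infty=\|g\|_{[0,\infty)}$. For an integer $M\ge1$, let $\cL_M$ be the set of signals that are bounded by $M$ and $M$-Lipschitz in each of $t$ and $x$. Put $\cL=\bigcup_M\cL_M$. For $\alpha\ge1$, define
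\[
\Var_\alpha(g;I)=\sup\Big\{\sum_i\|g(t_{i+1})-g(t_i)\|^\alpha:\ t_0<\dots<t_l \text{ in } I\Big\}.
\]
This quantity is superadditive over disjoint intervals and lower semicontinuous under pointwise convergence.

Two topologies are used, with the following convention.
\begin{itemize}
\item \emph{Open}, \emph{closed} and \emph{compact} refer to uniform convergence on bounded time intervals.
\item \emph{Ball}, \emph{diameter} and \emph{separable} refer to $\|\cdot\|_\infty$. A ball is a set $\{g\in\cL:\|g-w\|_\infty\le r\}$, where $w$ is a bounded signal.
\end{itemize}
Balls are closed in $\cL$. Each $\cL_M$ is compact by the Arzel\`a--Ascoli theorem.

\begin{definition}\label{def:thin}
A class $\cC\subset\cL$ is \emph{thin} if it is covered by countably many subsets of $\cL$, each of which is compact and separable. Its \emph{covering radius} $\rho(\cC)\in[0,\infty]$ is the infimum of the $r>0$ such that countably many balls of radius $r$ cover $\cC$.
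\end{definition}

A class is separable if and only if its covering radius is zero. In particular, thin classes have covering radius zero.

\begin{lemma}\label{lem:tail}
Let $w$ be a signal, $T\ge0$ and $r>0$. The set $\{g\in\cL:\|g-w\|_{[T,\infty)}\le r\}$ is covered by countably many balls of radius $r$.
\end{lemma}

\begin{proof}
If the set is nonempty, $w$ is bounded. Take the centers that equal $w$ on $[T,\infty)$ and agree on $[0,T)$ with a member of a countable dense subset of $C([0,T],E)$.
\end{proof}

\begin{definition}
A \emph{loop} is a system $\dot z=F(t,z,\hD(t))$, of any finite dimension, whose solutions exist on $[0,\infty)$ for every signal $\hD$. Let $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. The loop has \emph{gains $(\beta,\gamma)$ at $\Delta\in\cL$} if, for every signal $\hD$, every solution satisfies
\begin{equation}\label{eq:iss}
\|z(t)\|\le\beta(\|z(t_0)\|,t-t_0)+\gamma(\|\Delta-\hD\|_{[t_0,t]}),\qquad t\ge t_0\ge0 .
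\end{equation}
The \emph{exponential gains} are the pairs $\beta(r,t)=cre^{-t/c}$, $\gamma(r)=cr$, with $c=1,2,\dots$. The \emph{unit gains} correspond to $c=1$.
\end{definition}

\section{Problem formulation}\label{sec:prob}

\subsection{System model}

The motivating plants are input-output linearizable systems in the normal form
\begin{equation}\label{eq:plant}
y^{(r)}=b(\xi)+A(\xi)u+\varphi\big(t,\xi,\Delta(t,\chi(t,\xi))\big).
\end{equation}
Here $y,u\in\R^m$, $y^{(r)}=(y_1^{(r_1)},\dots,y_m^{(r_m)})$, and $\xi\in\R^n$ collects the derivatives $y_i^{(j)}$, $0\le j<r_i$. The uncertainty is $\Delta\in\cL$, and $\chi$ takes values in $X$.

\begin{assumption}\label{a:1}
The form \eqref{eq:plant} holds on $\R^n$, $A(\xi)$ is invertible, and the desired output $y_d$ is smooth. The maps $b,A,\varphi,\chi$ are known to the feedback, piecewise continuous in $t$ and continuous in their other arguments.
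\end{assumption}

\begin{assumption}\label{a:2}
For a known continuous function $L$, we have $\|\varphi(t,\xi,w)-\varphi(t,\xi,w')\|\le L(t,\xi)\|w-w'\|$.
\end{assumption}

\subsection{Robust controller design}

We follow the construction of \cite{BX}. Let $z=\xi-\xi_d$ be the tracking error. Choose the linear tracking feedback $v_s(t,\xi)$ so that $y^{(r)}=v_s+\delta$ reads $\dot z=\tilde Az+\tilde B\delta$ with $\tilde A$ Hurwitz. Let $P>0$ solve $\tilde A^TP+P\tilde A=-I$, and apply
\begin{equation}\label{eq:ctrl}
u=A^{-1}(\xi)\Big[v_s-b(\xi)-\varphi\big(t,\xi,\hD(t,\chi(t,\xi))\big)-L^2\tilde B^TPz\Big].
\end{equation}

\begin{lemma}\label{lem:iss}
Under Assumptions \ref{a:1} and \ref{a:2}, the closed loop \eqref{eq:plant}, \eqref{eq:ctrl} has exponential gains at $\Delta$.
\end{lemma}

\begin{proof}
Put $V=z^TPz$, $e=\|\Delta(t)-\hD(t)\|$ and $w=L\|\tilde B^TPz\|$. Then
\[
\dot V\le-\|z\|^2+2we-2w^2\le-V/\lambda_{\max}(P)+e^2/2 .
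\]
Integration excludes finite escape times and gives \eqref{eq:iss} for $c$ large enough.
\end{proof}

\subsection{Control objectives}

From now on we retain only the property \eqref{eq:iss}. Fix a cycle length $h>0$, and define the cycles and their costs by
\[
C_k=[kh,(k+1)h),\qquad J_k=\sup_{t\in C_k}\|z(t)\| .
\]
An \emph{estimator} chooses at time $kh$ the restriction of the signal $\hD$ to $C_k$, as a function of $z|_{[0,kh]}$. The estimate may vary within the cycle, so that any dither is allowed. The estimator is \emph{cost-driven} if its choice depends only on $J_0,\dots,J_{k-1}$. A \emph{randomized} estimator also depends, measurably, on a random seed. The loop and $\Delta$ are fixed before the seed is drawn.

Given a class $\cC\subset\cL$, we look for one estimator that makes $z(t)\to0$ for all $\Delta\in\cC$ and all loops with prescribed gains at $\Delta$. When this is impossible, we look for the smallest ultimate bound on $\|z\|$.

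\begin{remark}
By \eqref{eq:iss}, a persistently large cost proves that the estimate is wrong, but a small cost proves nothing. This is not a pathology. For instance, the state-dependent controller of \cite{BX} depends on the estimate only through its norm, so no tracking cost can single out the true parameter.
\end{remark}

\section{Model-free estimation of state and time-dependent uncertainties}\label{sec:main}

\subsection{Asymptotic tracking}

A loop is called \emph{elementary at $\Delta$} if it is scalar and has the form
\[
\dot z=-z+f(t,\hD(t)),
\]
where $0\le f\le1$, $f$ is piecewise continuous in $t$ and $1$-Lipschitz in its second argument, and $f(t,\Delta(t))=0$. This is the plant $\dot z=u-f(t,\Delta)$ under the feedback $u=-z+f(t,\hD)$. It has unit gains at $\Delta$.

\begin{theorem}\label{thm:main}
Let $h>0$, and let $\cC\subset\cL$ contain all constants $c\in\R^p$. The following statements are equivalent.
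\begin{enumerate}
\item[(i)] $\cC$ is thin.
\item[(ii)] For every countable family of gain pairs, there is a deterministic cost-driven estimator with the following property. For every $\Delta\in\cC$, every loop with gains from the family at $\Delta$, and every initial state, $z(t)\to0$ and $\|\hD(t)-g(t)\|\to0$ for some $g\in\cL$.
\item[(iii)] There is a possibly randomized estimator such that, for every $\Delta\in\cC$ and every elementary loop at $\Delta$ with $z(0)=0$, almost surely $\hD$ is bounded and $z(t)\to0$.
\item[(iv)] There is a possibly randomized estimator such that, for every $\Delta\in\cC$ and every scalar loop with unit gains at $\Delta$ and $z(0)=0$, almost surely $z(t)\to0$.
\end{enumerate}
The implication (i)$\Rightarrow$(ii) does not require $\cC$ to contain the constants.
\end{theorem}

\begin{remark}
The criterion does not depend on $h$. If (ii) is applied to the family of all exponential gains, the estimator needs neither the ISS constants of Lemma \ref{lem:iss} nor a bound on $\Delta$.
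\end{remark}

Clearly (ii) implies (iii) and (iv). We prove the other implications in the next two subsections.

\subsection{Estimator design}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
List as $(K_i,\beta_i,\gamma_i)$, $i\ge1$, all combinations of a set of the cover with a gain pair of the family. Choose $w_1,w_2,\ldots\in\cL$ that are $\|\cdot\|_\infty$-dense in $\bigcup_iK_i$. Let $B(i,j)$ be the ball with center $w_i$ and radius $2^{-j}$.

Let $S_k(i)$ be the set of $g\in K_i$ that satisfy
\begin{equation}\label{eq:cons}
J_{l'}\le\beta_i\big(J_l,(l'-l-1)h\big)+\gamma_i\big(\|g-\hD\|_{[(l+1)h,(l'+1)h)}\big),\qquad 0\le l<l'<k .
\end{equation}
These sets are known at time $kh$. They are compact and decrease with $k$. Let $i^*$ be an index such that $\Delta\in K_{i^*}$ and the loop has gains $(\beta_{i^*},\gamma_{i^*})$. Since $\|z((l+1)h)\|\le J_l$, inequality \eqref{eq:iss} shows that $\Delta\in S_k(i^*)$ for all $k$.

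The estimator uses $\hD=0$ on $C_0$. At time $kh$, $k\ge1$, it proceeds as follows.
\begin{enumerate}
\item Let $i_0(k)$ be the least $i$ with $S_k(i)\ne\emptyset$, and put $D_0(k)=S_k(i_0(k))$.
\item For $j=1,\dots,k$, let $i_j(k)$ be the least $i$ such that $B(i,j)$ meets $D_{j-1}(k)$, and put $D_j(k)=D_{j-1}(k)\cap B(i_j(k),j)$.
\item Use $\hD=w_{i_k(k)}$ on $C_k$.
\end{enumerate}

We claim that for each $j$ there is $k_j\ge j$ such that $i_0(k),\dots,i_j(k)$ are constant for $k\ge k_j$. For such $k$, the sets $D_j(k)$ are then nonempty, compact and decreasing in $k$.

For $j=0$, the sequence $i_0(k)$ is nondecreasing and bounded by $i^*$. Suppose that the claim holds for $j-1$. By compactness, some point belongs to all $D_{j-1}(k)$ with $k\ge k_{j-1}$. This point lies in some $B(i,j)$, so $i_j(k)\le i$ for large $k$. Moreover $i_j(k)$ is eventually nondecreasing, because $D_{j-1}(k)$ decreases. This proves the claim.

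The sets $\bigcap_{k\ge k_j}D_j(k)$ are nonempty, compact and decreasing in $j$. Let $g$ belong to all of them. For $k\ge k_j$ and $j\ge1$, the set $D_j(k)$ has diameter at most $2^{1-j}$ and contains both $g$ and $D_k(k)$. Hence
\[
\|w_{i_k(k)}-g\|_\infty\le2^{-k}+2^{1-j},
\]
and so $\|\hD(t)-g(t)\|\to0$.

Finally, $g$ satisfies \eqref{eq:cons} for all $l<l'$, with $i$ the final value of $i_0$. Letting $l'\to\infty$ gives
\[
\limsup_{l'\to\infty}J_{l'}\le\gamma_i\big(\|g-\hD\|_{[(l+1)h,\infty)}\big).
\]
The right-hand side tends to zero as $l\to\infty$. Thus $z(t)\to0$.
\end{proof}

\subsection{Necessity of the condition}

We test the estimator on loops assembled from countably many pieces. Fix a countable dense set $X_0\subset X$. A \emph{probe} is a tuple $(I,x,q,\eta)$ with $x\in X_0$, $q\in\mathbb Q^p$ and $\eta>0$ rational, where $I=[t_1,t_2)$ lies in one cycle and has endpoints in $h\mathbb Q$. The probe \emph{fits} $g\in\cL$ if
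\[
\sup_{t\in I}\|g(t,x)-q\|<\eta .
\]
This is an open condition on $g$.

A \emph{script} is a finite or infinite sequence of probes lying in strictly increasing cycles. It defines
\begin{equation}\label{eq:v}
v(t)=\big(\|\hD(t,x)-q\|-\eta\big)_+\quad\text{for $t$ in the interval $I$ of a probe},
\end{equation}
with $v(t)=0$ at all other times, and the loop
\begin{equation}\label{eq:test}
\dot z=-z+\min\{1,v(t)\},\qquad z(0)=0 .
\end{equation}
If all the probes fit $\Delta$, then $v(t)\le\|\Delta(t)-\hD(t)\|$ and \eqref{eq:test} is elementary at $\Delta$.

Under hypothesis (iv) only, a script may also contain \emph{guards}, on disjoint time intervals. A guard adds to the right-hand side of \eqref{eq:test} the term
\[
\lambda\,\mathbf 1_{[T,T')}(t)\,\big(\|\hD(t)\|-R\big)_+(1-z)_+ ,
\]
where $\lambda,R,T/h,T'/h$ are nonnegative integers. It fits $\Delta$ if $R\ge\|\Delta\|_\infty+1$. In that case it vanishes unless $z<1<\|\Delta(t)-\hD(t)\|$.

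A script whose probes and guards fit $\Delta$ gives a loop with unit gains at $\Delta$. Indeed, let $\bar e=\|\Delta-\hD\|_{[t_0,t]}$. On $[t_0,t]$ we always have $\dot z\ge-z$, and we have $\dot z\le-z+\bar e$ whenever $z\ge\bar e$.

Given an estimator, let $\hD^\sigma,z^\sigma$ denote the run produced by the script $\sigma$. Note that $z^\sigma\ge0$. There are countably many finite scripts. For such a script, $|\sigma|$ denotes the end of the last cycle in which it acts, with $|\emptyset|=0$. We use repeatedly the following consequence of the definition of an estimator:
\begin{equation}\label{eq:causal}
\text{scripts that agree before time $kh$ give the same $\hD$ on $[0,(k+1)h)$.}
\end{equation}
A \emph{$g$-extension} of $\sigma$ is obtained by appending, after time $|\sigma|$, finitely many probes that fit $g$.

\begin{proof}[Proof that each of (iii) and (iv) implies (i)]
Fix an estimator as in (iii) or (iv).

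\emph{Step 1: bounded runs converge.} We show that for every script $\sigma$, whether or not it fits an element of $\cC$,
\begin{equation}\label{eq:decoy}
\Prob\big(\hD^\sigma\text{ is bounded and }z^\sigma(t)\not\to0\big)=0 .
\end{equation}
For $c\in\mathbb Z^p$, put $\theta_c(t)=\min\{1,(\|\hD(t)-c\|-1)_+\}$. Replace $\min\{1,v\}$ by $\min\{\theta_c,v\}$ in \eqref{eq:test}, and multiply the guards by $\theta_c$. By the argument above, the new loop has unit gains at the constant $c$. If there are no guards, it is elementary at $c$. Since $c\in\cC$, almost surely its state tends to zero, simultaneously for all $c\in\mathbb Z^p$.

Now consider a seed for which $\hD^\sigma$ is bounded, and take $\|c\|\ge\|\hD^\sigma\|_\infty+2$. By induction over the cycles, $\theta_c\equiv1$ and the two runs coincide. This proves \eqref{eq:decoy}.

\emph{Step 2: a locking script.} Let $\Delta\in\cC$. We show that there are a finite script $\sigma$ and an integer $R$ such that
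\begin{equation}\label{eq:lock}
\Prob\big(\|\hD^{\sigma'}\|_{[|\sigma|,|\sigma'|)}\le R\big)\ge\tfrac34
\end{equation}
for every $\Delta$-extension $\sigma'$ of $\sigma$. (For $\sigma'=\sigma$ the condition holds trivially.) Suppose that no such pair exists.

Under (iii), start from the empty script and take successive $\Delta$-extensions that violate \eqref{eq:lock} with $R=1,2,\dots$. Their union gives an elementary loop at $\Delta$. By \eqref{eq:causal}, in this loop $\Prob(\|\hD\|_\infty>R)>1/4$ for every $R$. Hence $\hD$ is unbounded with probability at least $1/4$, contrary to (iii).

Under (iv), fix an integer $R\ge\|\Delta\|_\infty+1$. Given a finite script $\sigma$ that fits $\Delta$, take a $\Delta$-extension $\sigma'$ that violates \eqref{eq:lock}. Add to it a guard with parameters $R,\lambda$ on $[|\sigma|,|\sigma'|)$.

Consider a seed for which $\|\hD^{\sigma'}\|$ exceeds $R$ in this interval, and let $C_k$ be the first cycle of the interval in which it does. The new guard is inactive before $C_k$, so the estimate on $C_k$ does not depend on $\lambda$. By right-continuity, $\|\hD\|-R$ is bounded below by a positive number on a subinterval of $C_k$. Thus $z$ reaches $1/2$ on $C_k$ for all large $\lambda$.

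These seeds have probability greater than $1/4$. Hence, for some fixed $\lambda$, the state reaches $1/2$ in $[|\sigma|,|\sigma'|)$ with probability greater than $1/4$. Repeating the construction from the guarded script gives an infinite script that fits $\Delta$. In its loop, $\limsup z(t)\ge1/2$ with probability at least $1/4$, contrary to (iv).

\emph{Step 3: a countable compact cover.} For a finite script $\sigma$ and integers $R,M$, let $K(\sigma,R,M)$ be the set of $g\in\cL_M$ such that \eqref{eq:lock} holds for every $g$-extension $\sigma'$ of $\sigma$. We do not require $\sigma$ itself to fit $g$. By Step 2, these countably many sets cover $\cC$.

Whether a given $\sigma'$ satisfies \eqref{eq:lock} does not depend on $g$. The set of $g$ for which $\sigma'$ is a $g$-extension is open. Therefore $K(\sigma,R,M)$ is the complement in $\cL_M$ of a union of open sets, and it is compact.

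\emph{Step 4: the sets of the cover are separable.} Let $K=K(\sigma,R,M)$, and let $0<\eta<1/6$ be rational. Divide every cycle into equal half-open intervals of a fixed length $\delta$ with $M\delta<\eta$. For such an interval $I$ and $x\in X_0$, define the pseudometric
\[
d_{I,x}(g,w)=\frac1\delta\int_I\min\{1,\|g(t,x)-w(t,x)\|\}\,dt .
\]
We claim that for every $g\in K$ there is a $g$-extension $\sigma'$ of $\sigma$ such that
\begin{equation}\label{eq:close}
\Prob\big(d_{I,x}(g,\hD^{\sigma'})\le3\eta\big)>\tfrac12\quad\text{for all } I\subset[|\sigma'|,\infty),\ x\in X_0 .
\end{equation}

Suppose not. For a given $g$-extension $\sigma'$, take $(I,x)$ violating \eqref{eq:close}. Since $M\delta<\eta$, some probe $(I,x,q,\eta)$ fits $g$. Append it to $\sigma'$. By \eqref{eq:causal}, the estimate on $I$ is unchanged, and on $I$
\[
\min\{1,v(t)\}\ge\min\{1,\|\hD(t,x)-g(t,x)\|\}-2\eta .
\]
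So, with probability at least $1/2$, the state at the right end of $I$ is at least $e^{-\delta}\delta\eta$.

Repeating this gives an infinite script $\tau$ with $\Prob(z^\tau\not\to0)\ge1/2$. On the other hand, $g\in K$, so \eqref{eq:lock} holds at each finite stage. The corresponding events decrease, and therefore $\hD^\tau$ is bounded with probability at least $3/4$. These two facts contradict \eqref{eq:decoy}, which proves the claim.

Suppose that $g,g'\in K$ satisfy \eqref{eq:close} with the same $\sigma'$. Two events of probability greater than $1/2$ intersect, so $d_{I,x}(g,g')\le6\eta<1$ for all $I\subset[|\sigma'|,\infty)$ and $x\in X_0$. Hence $\|g(t,x)-g'(t,x)\|\le6\eta$ at some point of $I$, and it is at most $8\eta$ on all of $I$. By density of $X_0$,
\[
\|g-g'\|_{[|\sigma'|,\infty)}\le8\eta .
\]
There are countably many $\sigma'$, so Lemma \ref{lem:tail} gives $\rho(K)\le8\eta$. Since $\eta$ is arbitrary, $K$ is separable. Thus $\cC$ is thin.
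\end{proof}

\subsection{The optimal ultimate bound}

Fix a gain pair $(\beta,\gamma)$. The \emph{ultimate bound} of a deterministic estimator on $\cC$ is the supremum of $\limsup_{t\to\infty}\|z(t)\|$ over all $\Delta\in\cC$, all loops with gains $(\beta,\gamma)$ at $\Delta$, and all solutions.

\begin{theorem}\label{thm:bound}
Let $h>0$, let $\cC\subset\cL$ be nonempty, and assume that $\beta(r,t)\ge re^{-\mu t}$ for some $\mu>0$. The infimum of the ultimate bounds of deterministic estimators on $\cC$ equals $\gamma(\rho(\cC))$, where $\gamma(\infty)=\infty$. If $\rho(\cC)<\infty$, it is approached by cost-driven estimators whose estimates are bounded.
\end{theorem}

\begin{proof}
Let $r>\rho(\cC)$, and let the balls of radius $r$ with centers $w_1,w_2,\dots$ cover $\cC$. Use these centers in turn. If $w_i$ has been in use since the start of $C_l$, pass to $w_{i+1}$ after the first cycle $k>l$ with
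\[
J_k>\beta(J_l,(k-l-1)h)+\gamma(r).
\]
By \eqref{eq:iss}, a center within distance $r$ of $\Delta$ is never abandoned. Hence the switching stops, $\hD$ is bounded, and $\limsup J_k\le\gamma(r)$.

Conversely, suppose that an estimator has ultimate bound less than $\gamma(r)$. We show that $\rho(\cC)\le r$. Attach a positive integer weight to each probe. Let $\lambda(t)$ equal this weight on the interval of the probe, and zero elsewhere. With $v$ as in \eqref{eq:v}, use in place of \eqref{eq:test} the loop
\[
\dot z=-\mu z+\lambda(t)\big(\gamma(v(t))-z\big)_+,\qquad z(0)=0 .
\]
The last term is nonnegative and vanishes when $z\ge\gamma(v)$. So the loop has gains $(\beta,\gamma)$ at every $\Delta$ that the probes fit.

We claim that each $\Delta\in\cC$ has a finite weighted script $\sigma$ that fits it and satisfies
\[
\|\Delta-\hD^\sigma\|_{[|\sigma|,\infty)}\le r .
\]
Otherwise, for each finite fitting $\sigma$ there are $t\ge|\sigma|$ and $x\in X_0$ with $\|\Delta(t,x)-\hD^\sigma(t,x)\|>r$. Take $\eta$ small, $q$ close to $\Delta(t,x)$, and a short interval $I$ just after $t$ in the same cycle. This gives a probe that fits $\Delta$ and has $\inf_Iv>r$. By \eqref{eq:causal}, appending it does not change the estimate on $I$. With a large weight, $z$ therefore exceeds $\gamma(r)$ at the end of $I$. Repeating this produces a loop with gains $(\beta,\gamma)$ at $\Delta$ in which $\limsup z(t)\ge\gamma(r)$, a contradiction.

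There are countably many finite weighted scripts, so Lemma \ref{lem:tail} gives $\rho(\cC)\le r$.
\end{proof}

\subsection{Particular classes of uncertainties}

\begin{proposition}\label{prop:thin}
Finite sums and countable unions of thin classes are thin. The following subclasses of $\cL$ are thin:
\begin{enumerate}
\item[(a)] the signals with $\Var_\alpha(g;[0,\infty))<\infty$ for some $\alpha\ge1$, which include all time-invariant elements of $\cL$;
\item[(b)] the signals that are periodic in $t$, with period in a given countable set.
\end{enumerate}
\end{proposition}

\begin{proof}
Addition is continuous in both topologies, which gives the assertion on sums. The assertion on unions is immediate.

In (a) we may take $\alpha$ to be an integer, since the signals are bounded. The set $\{g\in\cL_M:\Var_\alpha(g;[0,\infty))\le M\}$ is closed, hence compact. Its elements converge in $E$ as $t\to\infty$, so it lies in the separable space $C([0,\infty]\times X,\R^p)$.

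In (b), the elements of $\cL_M$ with a given period form a set that is compact even for $\|\cdot\|_\infty$.
\end{proof}

The next result shows that neither half of Definition \ref{def:thin} can be dropped.

\begin{proposition}\label{prop:not}
Let $X$ be a point and $p=1$.
\begin{enumerate}
\item[(a)] For $a_0>0$ and $0<\omega_1<\omega_2$, the class
\[
\{c+a\sin\omega t:\ c\in\R,\ |a|\le a_0,\ \omega_1\le\omega\le\omega_2\}
\]
has covering radius $a_0$. In particular, it is not thin.
\item[(b)] The class of $g\in\cL$ that converge as $t\to\infty$ has covering radius zero, but it is not thin. Its subclass with limit zero is not thin either.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Balls centered at the rational constants show that $\rho\le a_0$. In any countable cover, one ball contains $a_0\sin\omega t$ for uncountably many $\omega$. Two of these frequencies have an irrational ratio. By Kronecker's theorem, the two signals are at distance $2a_0$. The radius of the ball is thus at least $a_0$.

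(b) The class lies in the separable space $C([0,\infty],\R)$. Let $K_1,K_2,\dots$ be compact and separable. Consider the signals $\sum_{k\ge0}c_k\zeta(t-k)$, where $\zeta(t)=(1-|2t-1|)_+$. We choose the coefficients in stages.

At stage $j$, finitely many coefficients are already fixed. The completions with all remaining $c_k\in\{0,1/j\}$ form an uncountable family with mutual distances $1/j$. So one of them is outside $K_j$. As $K_j$ is closed, every signal that agrees with this one on a long enough initial interval is also outside $K_j$. Fix the coefficients on such an interval, including at least one new one, and pass to stage $j+1$.

The resulting signal belongs to $\cL_2$, tends to zero, and lies in no $K_j$.
\end{proof}

\begin{remark}
By Theorem \ref{thm:bound}, the optimal bound in case (a) is $\gamma(a_0)$, however small the frequencies are. In the worst case, nothing is gained over learning the offset and treating the sinusoid as a disturbance. In case (b), every positive ultimate bound can be guaranteed, but by Theorem \ref{thm:main} no estimator guarantees $z\to0$.
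\end{remark}

\begin{remark}
Let the uncertainty be a Lipschitz output of a locally Lipschitz autonomous exosystem, with initial state in a compact forward invariant set $W$. The outputs form a compact class, which is therefore thin exactly when it is separable.

This holds if all motions in $W$ are Lyapunov stable, since the output then depends continuously on the initial state for $\|\cdot\|_\infty$. It fails if, for some $\delta>0$, every nonempty relatively open subset of $W$ contains two states whose outputs are more than $\delta$ apart. Indeed, if countably many balls of radius $\delta/2$ covered the outputs, then by Baire's theorem one of their preimages in $W$, which are closed, would have nonempty interior. Compare \cite{GM}.
\end{remark}

\section{Multi-parametric ES for drifting parameters}\label{sec:mes}

The estimator of Theorem \ref{thm:main} solves feasibility problems in function spaces, and we make no claim about its computational cost. For drifting parameters, a scalar recursion is enough.

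\begin{assumption}\label{a:3}
The space $X$ is a point, $\Delta\in\cL$ takes values in $[-1,1]^p$, and the loop has known gains $(\beta,\gamma)$ at $\Delta$.
\end{assumption}

Fix $\alpha\ge1$ and an integer $N\ge80$. Put
\[
a=40/N,\qquad \nu=\lceil1+a^{-\alpha}\rceil,\qquad \omega=\nu N^p,\qquad R_j=2\gamma(3\sqrt p\,a^j).
\]
Choose nondecreasing integers $\ell_j\ge1$, and then $\psi\in\mathcal K$, such that
\begin{equation}\label{eq:psi}
\beta(R_j,(\ell_j-1)h)\le R_{j+1}/2,\qquad \psi(R_j)\le\omega^{-j-1}/\ell_j,\qquad j\ge0 .
\end{equation}
The MES law, with arbitrary $s_0\in\R$, is
\begin{equation}\label{eq:mes}
\begin{aligned}
&s_{k+1}=s_k+\psi(J_k),\qquad \hD(t)=\Gamma(s_k)\quad(t\in C_k),\\
&\Gamma_i(s)=\sum_{j\ge0}a^j\sin(2\pi N^{i-1}\omega^js),\qquad i=1,\dots,p .
\end{aligned}
\end{equation}
The idea of letting the error drive a search variable comes from \cite{Mar,Pom,Tyu08,Tyu13}. The role of the lacunary dither is to repeat the search at every scale, often enough that a parameter of small variation cannot evade it.

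\begin{theorem}\label{thm:mes}
Under Assumption \ref{a:3}, let $k_*$ satisfy $\beta(\|z(0)\|,k_*h)\le R_0/2$. Then \eqref{eq:mes} ensures
\begin{equation}\label{eq:sum}
\sum_{k=k_*}^{K-1}\psi(J_k)\le2+(2/a)^\alpha\Var_\alpha(\Delta;[0,Kh])\qquad\text{for all }K>k_* .
\end{equation}
In particular, if $\Var_\alpha(\Delta;[0,\infty))<\infty$, then $z(t)\to0$ and $\hD(t)$ converges.
\end{theorem}

\begin{proof}
Let $|\cdot|$ be the maximum norm on $\R^p$. Let $\Gamma^j$ be the sum of the terms of $\Gamma$ with index less than $j$. Since $a\le1/2$, we have $|\Gamma-\Gamma^j|\le2a^j$.

A \emph{period of level $j$} is an interval $[l\omega^{-j},(l+1)\omega^{-j})$ with $l\in\mathbb Z$. For an interval $Q$, let $T(Q)$ be the union of the cycles $C_k$ with $s_k\in Q$. We say that $Q$ is \emph{crossed} if the sequence $(s_k)$ has terms on both sides of it. Consider the following conditions on a crossed period $Q$ of level $j$:
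\begin{enumerate}
\item[(P1)] $\Var_\alpha(\Delta;T(Q))\le(a^{j+1}/2)^\alpha$;
\item[(P2)] $|\Delta(t)-\Gamma^j(s_k)|\le a^j$ whenever $s_k\in Q$ and $t\in C_k$;
\item[(P3)] $J_k\le R_j$ whenever $s_k\in Q$, and also for the last $k$ with $s_k<\min Q$.
\end{enumerate}
We show that no crossed period satisfies all three. Suppose that $Q$ does. By (P3) and \eqref{eq:psi}, each period of level $j+1$ inside $Q$ contains at least $\ell_j$ terms of the sequence.

Fix $s_{k_0}\in Q$ and $t_0\in C_{k_0}$. By (P2), there are $\phi_i\in[0,1)$ with
\[
\Delta_i(t_0)-\Gamma^j_i(s_{k_0})=a^j\sin2\pi\phi_i .
\]
Let $Q'$ consist of those $s\in Q$ for which the $i$-th base-$N$ digit of the fractional part of $\omega^js$ is $\lfloor N\phi_i\rfloor$, for $i=1,\dots,p$. Then $Q'$ is a union of $\nu$ consecutive periods of level $j+1$. We have three estimates.
\begin{itemize}
\item On $Q'$, the term of index $j$ of $\Gamma_i$ differs from $a^j\sin2\pi\phi_i$ by at most $2\pi a^j/N=(\pi/20)a^{j+1}$.
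\item The map $\Gamma^j$ has Lipschitz constant at most $4\pi N^{p-1}(a\omega)^{j-1}$. It therefore varies on $Q$ by at most $4\pi a^{j-1}/(\nu N)\le(\pi/10)a^{j+1}$.
\item By (P1), $\Delta$ varies on $T(Q)$ by at most $a^{j+1}/2$.
\end{itemize}
Since $\pi/20+\pi/10+1/2<1$, we obtain
\[
|\Delta(t)-\Gamma^{j+1}(s_k)|\le a^{j+1}\qquad(s_k\in Q',\ t\in C_k).
\]
Hence $\|\Delta-\hD\|\le3\sqrt p\,a^{j+1}$ on $T(Q')$. Apply \eqref{eq:iss} from the start of $T(Q')$, where $\|z\|\le R_j$. By \eqref{eq:psi}, $J_k\le R_{j+1}$ from the $\ell_j$-th cycle of $T(Q')$ to its last.

Thus the last $\nu-1$ periods in $Q'$ satisfy (P2) and (P3) at level $j+1$. Since $\nu-1\ge a^{-\alpha}$, superadditivity shows that one of them also satisfies (P1). This period is crossed, and it contains strictly fewer terms of the sequence than $Q$. The argument can be repeated indefinitely, which is impossible because $Q$ contains finitely many terms.

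Finally, $\|\Delta-\hD\|_\infty\le3\sqrt p$, so $J_k\le R_0$ for $k\ge k_*$. At least $s_K-s_{k_*}-2$ periods of level $0$ lie in $(s_{k_*},s_K)$. Each is crossed and satisfies (P2) and (P3), so each violates (P1). Summing their variations gives \eqref{eq:sum}. If the total variation is finite, then $s_k$ converges and $J_k\to0$. The estimate converges because $\Gamma$ is continuous.
\end{proof}

\begin{remark}\label{rem:mean}
For exponential gains, $\ell_j$ can be taken constant. Then \eqref{eq:psi} holds with $\psi(r)=\kappa r^{\log\omega/\log(1/a)}$ for small $\kappa>0$, and the exponent tends to $p+\alpha$ as $N\to\infty$.

If $\alpha=1$ and $\|\dot\Delta\|\le\varepsilon$, then by \eqref{eq:sum} the long-run mean of $\psi(J_k)$ is at most $2\varepsilon h/a$. So the recurrent errors that Theorem \ref{thm:bound} forces for slow sinusoids can be made rare, although their height cannot be reduced.
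\end{remark}

\section{Mechatronic example}\label{sec:ex}

Consider the two-link manipulator of \cite{BX} with an unknown torque,
\[
H(q)\ddot q+C(q,\dot q)\dot q+G(q)=\tau+\Delta(t,q).
\]
Here $X$ is the torus of joint angles, $p=2$, $\varphi=H^{-1}(q)\Delta$ and $L=\max_q\|H^{-1}(q)\|$. Let the desired trajectory $q_d$ be smooth, with bounded velocity.

Suppose that $\Delta$ is a finite sum of elements of $\cL$, each of which has finite $\alpha$-variation for some $\alpha$ or has a period from a given countable set. The dependence on $q$ is an arbitrary Lipschitz one. This covers an unknown gravity field, finitely many gradual payload changes, and loads of known period. No parameterization and no bound are required.

By Lemma \ref{lem:iss}, Proposition \ref{prop:thin} and Theorem \ref{thm:main}, the controller \eqref{eq:ctrl} with a single cost-driven estimator gives $z\to0$ for all such $\Delta$ and all initial states.

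The torque is also identified along the desired trajectory. Let $g\in\cL$ be the limit in Theorem \ref{thm:main}(ii), and put $\vartheta(t)=H^{-1}(q(t))(\Delta-g)(t,q(t))$. The error dynamics give $\ddot q-\ddot q_d=\vartheta(t)+o(1)$. Since $\dot q-\dot q_d\to0$, we have $\int_t^{t+\delta}\vartheta\to0$ for every $\delta>0$. The function $\vartheta$ is Lipschitz because $\dot q$ is bounded, so $\vartheta\to0$. Therefore
\[
\hD(t,q_d(t))-\Delta(t,q_d(t))\to0 .
\]

The profile $1-0.14\sin(0.01t)$ simulated in \cite{BX} illustrates both sides of the criterion. If its frequency is known, asymptotic tracking is achievable with unknown offset, amplitude and phase. Suppose instead that the frequency is only known to lie in an interval, and the amplitude to be at most $0.14$. Then no deterministic estimator guarantees an ultimate bound below $\gamma(0.14)$ in all loops with the same gains. This last statement concerns the whole family of loops. It does not exclude a better estimator that uses the model of this particular robot.

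\section{Conclusion}\label{sec:con}

We have determined what ISS alone allows a model-free estimator to achieve, for bounded Lipschitz uncertainties, noise-free measurements and one update per cycle. For classes containing the constants, asymptotic tracking is achievable exactly when the class is thin. The optimal ultimate bound of deterministic estimators is given by the covering radius. To go beyond these limits, a design must use something more than ISS, such as a model of the loop, an excitation condition, or instantaneous feedback of the cost. It remains open to find the corresponding criterion under an excitation condition or with noisy costs, and to construct computationally efficient estimators for general thin classes.

\end{document}
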